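# A Condition-Free Walk Count for Sequential Monte Carlo on Diagonally Dominant M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many random walks a Monte Carlo linear solver needs when each solved node becomes a stopping place for later walks. Qian and Sapatnekar introduced this rule to shorten the walks. We prove that, with a fresh random node ordering in each sweep, it makes Halton's sequential Monte Carlo method converge at a rate that does not depend on the matrix. Let the matrix be any nonsingular row diagonally dominant M-matrix of dimension $N$, symmetric or not. After $r$ sweeps of at most $129N$ walks each, the mean squared error at every node is at most $4^{-r}$ times the variance of one ordinary walk from that node. If all nodes receive equally many walks, the worst-case threshold for mean-square convergence is $2\log_2N+O(1)$ walks per node. Without the rule, the threshold can be proportional to the condition number. With high probability, the records of $O(\log N)$ sweeps also form a fixed preconditioner for all right-hand sides. The length of the walks still depends on the matrix, and we bound it by the expected number of returns to a node.

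## 1. Introduction

A Monte Carlo solver estimates the solution of $Ax=b$ by averaging over random walks. Its error falls only as the inverse square root of the number of walks. The classical remedy is Halton's sequential method [7]: compute the residual, estimate the error by new walks, correct the solution, and repeat. We call one such round a *sweep*. The iteration converges geometrically if a sweep contains enough walks, and otherwise it amplifies its own noise.

Qian and Sapatnekar [14] proposed a rule that they call *creating homes*. The nodes are solved one at a time, and a walk that meets a solved node stops there and collects that node's estimate. They use the rule to shorten the walks and to derive a triangular factorization. They regard the reuse of inexact estimates as its price, and they set the sequential method aside as too expensive.

We ask what the rule does to the convergence of the sequential method. The answer is that it removes the dependence on the matrix. In the plain method, the errors at neighboring nodes are independent. The error vector is therefore rough, and its roughness determines the variance of the next sweep. With created homes, an error made at one node spreads to the later nodes as a harmonic function, which is far smoother.

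Call $A$ a *game matrix* if it is nonsingular and has positive diagonal entries, nonpositive off-diagonal entries and nonnegative row sums. This class contains the R-matrices of [14] and the matrices of all finite absorbing Markov chains. For game matrices, with a uniformly random ordering drawn afresh in each sweep, we prove the following.

- At most $129N$ walks per sweep give a mean-square contraction factor of $1/4$, in a norm that controls every entry of the error (Theorem 1 and Corollary 5).
- With equally many walks from each node, $2\log_2N+35$ per node always give mean-square convergence. For large $N$, there is a matrix on which $2\log_2N-20$ or fewer give divergence (Corollary 5 and Theorem 6).
- Without created homes, the number of walks needed per node can be proportional to the condition number (Proposition 7).
- A sweep takes expected time $O(m+gN\log^2N)$. Here $m$ is the number of nonzeros, and $g$ is the largest expected number of visits of a walk to its own starting node (Proposition 8).
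- With high probability, $O(\log N)$ stored sweeps give a fixed preconditioner that halves the error for every right-hand side (Theorem 9).

Earlier work follows two lines. The first begins with the solvers of Forsythe and Leibler [4] and Wasow [15]. Geometric convergence of their sequential descendants was studied by Halton [7], Kollman et al. [10], Henderson and Simon [8], Gobet and Maire [5], Munos [13], and Benzi et al. [1]. Mou and Qian [12] analyze estimates that bootstrap on a subset of the states, with bounds that involve the length of the trajectories. To our knowledge, no previous convergence result for sequential Monte Carlo needs a number of walks that is bounded in terms of $N$ alone.

The second line concerns Laplacian solvers, and we borrow three ideas from it. Kyng and Sachdeva [11] showed that a random elimination order turns accumulated variance into a harmonic sum. Cohen et al. [2] measure errors of nonsymmetric systems by the symmetric part of a rescaled matrix. Randomized solvers that contract only in expectation appear in [3]. Here the rescaling is needed only in the proof. The main new step is a bound on the joint propagation of errors across two consecutive gaps of the ordering (Lemma 4). It yields both the linear total number of walks and the sharp constant $2$.

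## 2. Stochastic Solver with Created Homes

This section defines the solver and the quantities by which its error is measured.

### 2.1. The Game

After each equation is divided by its diagonal entry, a game matrix has the form $A=I-P$, where $P\ge0$ has row sums at most one. The proofs also allow $P$ to have a nonzero diagonal. A walk $X_0,X_1,\dots$ moves from $u$ to $v$ with probability $P_{uv}$. With the remaining probability it moves to an extra node $0$, the original home. Every vector is given the value $0$ at node $0$. Since $A$ is nonsingular, every walk reaches $0$, and $G=A^{-1}$ is the matrix of expected numbers of visits.

For a vector $f$, let
$$\Gamma_u(f)=\sum_vP_{uv}f(v)^2-(Pf)(u)^2$$
be the variance of $f(X_1)$ given $X_0=u$. Let $\tau$ be the hitting time of a set $S\ni0$. Let $G_S(u,w)$ be the expected number of visits to $w$ before $\tau$, starting from $u$. The sum $\sum_{t<\tau}(Af)(X_t)+f(X_\tau)$ equals $f(X_0)$ plus the martingale differences $f(X_{t+1})-(Pf)(X_t)$, $t<\tau$. Hence, for a walk from $u$,
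$$\sum_{t<\tau}(Af)(X_t)+f(X_\tau)\quad\text{has mean } f(u)\text{ and variance }\sum_wG_S(u,w)\Gamma_w(f).\tag{2.1}$$
Taking $S=\{0\}$ and $f=x$ gives the ordinary estimator $\sum_{t<\tau}b(X_t)$ of $x(s)$. Its variance is
$$\sigma_s^2=\sum_wG_{sw}\Gamma_w(x).$$

### 2.2. Sweeps

Fix positive integers $M_1,\dots,M_N$.

**Algorithm 1** (one sweep, with right-hand side $b$).

1. Draw a uniformly random ordering $v_1,\dots,v_N$ of the nodes. Put $S_k=\{0,v_1,\dots,v_k\}$.
2. For $k=1,\dots,N$, run $M_k$ independent walks from $v_k$, each until the time $\tau$ at which it hits $S_{k-1}$. Let $x'(v_k)$ be the average of their gains $\sum_{t<\tau}b(X_t)+x'(X_\tau)$.

This is the solver of [14, Section 2], with the numbers of walks fixed in advance. The *sequential solver* starts from $x^{(0)}=0$. It obtains $x^{(r+1)}$ by adding to $x^{(r)}$ the output of an independent sweep with right-hand side $b-Ax^{(r)}$.

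### 2.3. Measuring the Error

Let $\mu\ge0$ be any row vector, and put $\pi=\mu G$. Define
$$V(f)=\sum_u\pi_u\Gamma_u(f),\qquad Q(f)=2\sum_u\pi_uf(u)(Af)(u).$$
Direct expansion gives the entrywise identity
$$\Gamma(f)=2f\cdot Af-A(f^2)-(Af)^2.\tag{2.2}$$
Since $\pi A=\mu$, it follows that
$$Q(f)=V(f)+\sum_u\mu_uf(u)^2+\sum_u\pi_u(Af)(u)^2.\tag{2.3}$$
In particular $0\le V\le Q$, and $\sqrt Q$ is a norm when $\mu>0$. Two choices of $\mu$ are of interest.

- If $\mu$ is the indicator of a node $s$, then $Q(f)\ge f(s)^2$ and $V(x)=\sigma_s^2$.
- Suppose the matrix $\tilde A$ given before the row scaling is also column diagonally dominant. Let $\mu$ be its vector of column sums. Then $\pi$ is its diagonal, and $Q(f)=2f^{\rm T}\tilde Af$ is twice the usual energy.

The algorithm does not depend on $\mu$.

## 3. Proof of Contraction

In this section we prove the main theorem.

**Theorem 1.** *Suppose $M=\min_kM_k>32$, and put*
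$$\theta=\sum_{k=1}^N\frac1{kM_k},\qquad\kappa=\frac M{M-32},\qquad\rho=e^{2\kappa\theta}-1.$$
*For every game matrix, every $b$ and every $\mu\ge0$, one sweep satisfies*
$$\mathbb E\,Q(x'-x)\le\rho\,V(x).$$
*Consequently, for all $r\ge1$ and all nodes $s$,*
$$\mathbb E\,Q(x^{(r)}-x)\le\rho^r\,V(x),\qquad\mathbb E\,\big(x^{(r)}(s)-x(s)\big)^2\le\rho^r\sigma_s^2 .$$

The consequences follow from the first inequality and $V\le Q$, because each sweep solves for the current error. The first inequality is proved in three stages. Section 3.1 derives an exact recursion for a fixed ordering, Section 3.2 averages its coefficients over the ordering, and Section 3.3 sums it. By continuity, we may assume $\mu>0$.

### 3.1. The Variance Recursion

Fix the ordering, and write $G_k=G_{S_{k-1}}$. Let $h_k(u)$ be the probability that a walk from $u$ enters $S_k$ at $v_k$, and put
$$D_k=\frac{\pi_{v_k}}{G_k(v_k,v_k)}.$$
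We have $h_k=G_k(\cdot,v_k)/G_k(v_k,v_k)$. Thus $h_k$ vanishes on $S_{k-1}$, equals $1$ at $v_k$, and satisfies $Ah_k=0$ outside $S_k$. Also $(Ah_k)(v_k)=1/G_k(v_k,v_k)$, and so
$$Q(h_k)=2D_k.\tag{3.1}$$

Set $f_0=x$, and define
$$\xi_k=x'(v_k)-f_{k-1}(v_k),\qquad f_k=f_{k-1}+\xi_kh_k.$$
By induction, $f_k=x'$ on $S_k$ and $Af_k=b$ outside $S_k$. The gain of a walk from $v_k$ is therefore the sum in (2.1) with $f=f_{k-1}$. Given the earlier walks, $\xi_k$ has mean zero and variance $M_k^{-1}\sum_uG_k(v_k,u)\Gamma_u(f_{k-1})$.

It follows that $x'-x=\sum_k\xi_kh_k$ has uncorrelated coefficients of mean zero. Let $\nu_k$ be the variance of $\xi_k$ for the given ordering. Since $\Gamma_u$ is a quadratic form,
$$M_k\nu_k=\sum_uG_k(v_k,u)\Big(\Gamma_u(x)+\sum_{1\le l<k}\nu_l\Gamma_u(h_l)\Big).\tag{3.2}$$

To interpret this recursion we use the *reversed walk*. Its transition probabilities are $P^*_{uw}=\pi_wP_{wu}/\pi_u$. These sum to $1-\mu_u/\pi_u$ in row $u$, and the remaining probability leads to $0$. Stars denote the quantities that belong to this walk. Reversing paths gives $\pi_uG_k^*(u,w)=\pi_wG_k(w,u)$, and hence
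$$D_kG_k(v_k,u)=\pi_uh_k^*(u),\qquad D_kG_k^*(v_k,u)=\pi_uh_k(u).\tag{3.3}$$

Define nonnegative weights by $\omega_0(u)=\pi_u\Gamma_u(x)$ and
$$\omega_l(u)=\frac{\pi_u\Gamma_u(h_l)}{D_l}\,\mathbf 1_{\{u\notin S_l\}}\qquad(l\ge1).$$
Their sums are $V(x)$ for $l=0$ and, by (3.1), at most $2$ for $l\ge1$. For $0\le l<k$, put
$$B_{kl}=\sum_u\omega_l(u)h_k^*(u).$$
Multiplying (3.2) by $D_k$, and noting that $h_k^*$ vanishes on $S_{k-1}$, we obtain the following lemma.

**Lemma 2.** *The numbers $a_k=D_k\nu_k$ satisfy*
$$M_ka_k=B_{k0}+\sum_{1\le l<k}a_lB_{kl},\qquad \mathbb E\big[Q(x'-x)\mid\text{ordering}\big]=2\sum_ka_k.$$
*The quantities $a_k$, $\omega_k$ and $B_{kl}$ depend on the ordering only through $v_1,\dots,v_k$.*

### 3.2. Averaging over the Ordering

Write $\mathbb E_l$ and $\mathbb P_l$ for conditioning on $v_1,\dots,v_l$. Reversed walks are drawn independently of the ordering.

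Fix $l<k$, and let $U=\{v_{l+1},\dots,v_k\}$. Given the set $U$, each of its members is equally likely to be $v_k$. Therefore
$$\mathbb E_lB_{kl}=\frac1{k-l}\sum_u\omega_l(u)\,\mathbb P_l\big(\text{the reversed walk from }u\text{ visits }U\text{ before }S_l\big).\tag{3.4}$$
In particular, $\mathbb EB_{k0}\le V(x)/k$, and $\mathbb E_lB_{kl}\le2/(k-l)$ for $l\ge1$.

The last bound is wasteful when $k-l$ is small, since a walk is unlikely to meet one of only a few new homes. To improve it, we represent all the weights $\omega_l(u)$ along a single reversed walk from $v_l$.

**Lemma 3.** *For $1\le l<k$, let $p_{lk}$ be the probability, given $v_1,\dots,v_l$, that the reversed walk from $v_l$ visits $U$ before $S_{l-1}$. Then*
$$\mathbb E_lB_{kl}\le\frac{\min\{2,\sqrt{8p_{lk}}\}}{k-l}.$$

*Proof.* Write $h=h_l$. Set $q(u)=\Gamma_u(h)/h(u)$ if $u\notin S_l$ and $h(u)>0$, and set $q(u)=0$ otherwise. If $u\notin S_l$ and $h(u)=0$, then $\Gamma_u(h)=0$, because $h\ge0$ and $(Ph)(u)=0$. Hence (3.3) gives
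$$\omega_l(u)=\frac{\pi_uq(u)h(u)}{D_l}=G_l^*(v_l,u)\,q(u).$$

Let $\Lambda$ be the sum of $q$ along the reversed walk from $v_l$, up to the time it hits $S_{l-1}$. By the Markov property, the sum in (3.4) is at most
$$\mathbb E_l\big[\Lambda\,\mathbf 1_{\{\text{this walk visits }U\text{ before }S_{l-1}\}}\big].$$
By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E_l\Lambda^2\le8$.

Outside $S_{l-1}$ we have $h\cdot Ah=Ah$, so (2.2) gives $\Gamma(h)\le A(2h-h^2)$ there. The vector $2h-h^2$ vanishes on $S_{l-1}$. Applying $G_l$, we get $\sum_uG_l(w,u)\Gamma_u(h)\le2h(w)$ for every $w$. Consequently,
$$\begin{aligned}\mathbb E_l\Lambda^2&\le2\sum_{u,w}G_l^*(v_l,u)q(u)G_l^*(u,w)q(w)\\&=\frac2{D_l}\sum_w\pi_wq(w)\sum_uG_l(w,u)q(u)h(u)\;\le\;4\sum_w\omega_l(w)\;\le\;8.\qquad\square\end{aligned}$$

The probability $p_{lk}$ is correlated with the errors that arrive at $v_l$. The next lemma controls this correlation. Put
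$$K(\delta,t)=\frac2t\min\Big\{1,\,2\sqrt{t/\delta}\Big\}.$$

**Lemma 4.** *For $0\le j<l<k\le N$,*
$$\mathbb E_j[B_{lj}B_{kl}]\le K(l-j,\,k-l)\;\mathbb E_jB_{lj}.$$

*Proof.* Put $\delta=l-j$ and $t=k-l$. We claim that, for $u\notin S_j$,
$$\mathbb E_j\big[h_l^*(u)\,p_{lk}\big]\le\frac{2t}\delta\,\mathbb E_jh_l^*(u).\tag{3.5}$$
This is trivial for $\delta=1$, so assume $\delta\ge2$.

Let $\mathcal H$ be the event that the reversed walk from $u$ enters $S_l$ at $v_l$. Its probability is $\mathbb E_jh_l^*(u)$. By the strong Markov property, the left side of (3.5) is the probability that $\mathcal H$ occurs and the walk then visits $U$ before $S_{l-1}$.

Condition on $v_1,\dots,v_j$ and on the whole walk. List the $n=N-j$ nodes outside $S_j$ as follows. First come the nodes visited before $S_j$, say $R$ of them, in order of first visit. The others follow in any fixed order. The positions of $v_{j+1},\dots,v_N$ in this list form a uniformly random permutation.

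Let $i_1<i_2$ be the two smallest positions among $v_{j+1},\dots,v_l$. The event $\mathcal H$ says that $i_1\le R$ and that $v_l$ is at position $i_1$. On $\mathcal H$, any node of $U$ that is visited before $S_{l-1}$ has a position smaller than $i_2$. Given the positions of $v_{j+1},\dots,v_l$, a union bound shows that such a node exists with probability at most $t(i_2-2)/(N-l)$.

The identity of the node at position $i_1$ is independent of $(i_1,i_2)$. Moreover, $\mathbb E[i_2\mid i_1]=i_1+(n-i_1+1)/\delta$ increases with $i_1$. Conditioning on $\mathcal H$ can therefore only lower the mean of $i_2$, and
$$\mathbb E[i_2-2\mid\mathcal H]\le\frac{2(n+1)}{\delta+1}-2=\frac{2(N-l)}{\delta+1}.$$
This proves (3.5).

Multiplying (3.5) by $\omega_j(u)$ and summing gives $\mathbb E_j[B_{lj}p_{lk}]\le(2t/\delta)\,\mathbb E_jB_{lj}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_j\big[B_{lj}\sqrt{8p_{lk}}\big]\le4\sqrt{t/\delta}\;\mathbb E_jB_{lj}.$$
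Since $\mathbb E_j[B_{lj}B_{kl}]=\mathbb E_j[B_{lj}\,\mathbb E_lB_{kl}]$, Lemma 3 completes the proof. $\square$

### 3.3. Summing the Recursion

For $l=N,N-1,\dots,1$, define
$$w_l=1+\sum_{k>l}\frac{\mathbb E_l[B_{kl}w_k]}{M_k}.$$
This is a function of $v_1,\dots,v_l$. Multiply the recursion of Lemma 2 by $w_k/M_k$, sum over $k$, and take expectations. The terms that contain $a_lB_{kl}$ add up to $\sum_l\mathbb E[a_l(w_l-1)]$. Therefore
$$\sum_k\mathbb Ea_k=\sum_k\frac{\mathbb E[B_{k0}w_k]}{M_k}.\tag{3.6}$$

We bound the right side by a weighted test of the kind used for Hardy's inequality. Put $\eta=\kappa-1=32\kappa/M$, and define
$$\Phi_l=\prod_{k>l}\Big(1+\frac{2\kappa}{kM_k}\Big),\qquad W_{jl}=\Phi_l\Big(1+\eta\Big(\frac l{l-j}\Big)^{1/4}\Big).$$
The sequence $\Phi_l$ is decreasing, and telescoping gives
$$\Phi_l=1+\sum_{k>l}\frac{2\kappa\Phi_k}{kM_k}.\tag{3.7}$$
We claim that, for $0\le j<l\le N$,
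$$1+\sum_{k>l}\frac{K(l-j,k-l)\,W_{lk}}{M_k}\le W_{jl}.\tag{3.8}$$

Write $\delta=l-j$ and $t=k-l$. From $1/t=1/k+l/(kt)$ we get
$$K(\delta,t)\le\frac2k+\frac lkK(\delta,t).$$
We also have
$$W_{lk}\le\kappa\Phi_k+\kappa\Phi_l(l/t)^{1/4},\qquad\frac lkW_{lk}\le\kappa\Phi_l(l/t)^{1/4}.$$
By these inequalities and (3.7), the left side of (3.8) is at most
$$\Phi_l+\frac{\kappa\Phi_l}M\sum_{t\ge1}\Big(\frac2{l+t}+K(\delta,t)\Big)\Big(\frac lt\Big)^{1/4}.$$
The summand decreases in $t$, so the sum is at most the integral over $(0,\infty)$. The first term contributes at most $2\sqrt2\,\pi<9$, with $\pi$ here the circle constant. The second contributes at most $16\sqrt2\,(l/\delta)^{1/4}<23(l/\delta)^{1/4}$. Since $l\ge\delta$, the sum is at most $32(l/\delta)^{1/4}$, and (3.8) follows.

Next we show, by downward induction on $l$, that
$$\mathbb E_j[B_{lj}w_l]\le W_{jl}\,\mathbb E_jB_{lj}\qquad(0\le j<l).$$
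The induction hypothesis gives $w_l\le1+\sum_{k>l}W_{lk}\,\mathbb E_lB_{kl}/M_k$. Multiply by $B_{lj}$, take $\mathbb E_j$, and apply Lemma 4 and (3.8).

Finally, $W_{0k}=\kappa\Phi_k$ and $\mathbb EB_{k0}\le V(x)/k$. Lemma 2, (3.6) and (3.7) now give
$$\mathbb E\,Q(x'-x)\le V(x)\sum_k\frac{2\kappa\Phi_k}{kM_k}=(\Phi_0-1)V(x)\le\big(e^{2\kappa\theta}-1\big)V(x).$$
This proves Theorem 1. $\square$

## 4. The Sequential Solver and its Comparison with the Plain Method

In this section we choose the numbers $M_k$, show that the resulting bounds are sharp, and measure what is lost without created homes.

### 4.1. Allocating the Walks

Let $H_N=\sum_{k\le N}1/k$.

**Corollary 5.** *The following hold for every game matrix.*

*(a) Let $c\ge64$ and $M_k=\lceil c\min\{\sqrt{N/k},\,H_N\}\rceil$. A sweep uses at most $(2c+1)N$ walks, and $\rho\le14/c$. In particular, $c=64$ gives $\rho\le1/4$ with at most $129N$ walks.*

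*(b) If all $M_k$ equal an integer $M\ge2\log_2N+35$, then $\rho<1$.*

*Proof.* (a) Since $\sum_kk^{-1/2}\le2\sqrt N$, the number of walks is as stated, and
$$\theta\le\frac1c\sum_k\frac1k\Big(\sqrt{k/N}+\frac1{H_N}\Big)\le\frac3c.$$
Also $\kappa\le2$, so $\rho\le e^{12/c}-1\le14/c$.

(b) Here $2\kappa\theta=2H_N/(M-32)$. This is less than $\ln2$, because $H_N\le1+\ln N$. $\square$

The order $1/c$ in (a) cannot be improved by another allocation. Let $P_0$ be any irreducible stochastic matrix, let $P=\gamma P_0$, and let $\mu$ be the stationary distribution of $P_0$. As $\gamma\to1$, the probabilities in (3.4) for $l=0$ tend to one. Lemma 2 then gives $\mathbb E\,Q(x'-x)\ge(2\theta-o(1))V(x)$, and always $\theta\ge N/\sum_kM_k$.

### 4.2. The Threshold for Equal Allocation

Let $A_\gamma=I-\gamma P_0$, where $0<\gamma<1$ and $P_0$ is the simple random walk on a cycle of $N\ge3$ nodes. This is an R-matrix. Take $\mu_u=1-\gamma$, so that $\pi_u=1$ and $V(f)=\sum_u\Gamma_u(f)$. This form is positive definite, because a walk can move from every node to $0$.

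**Theorem 6.** *For every sufficiently large $N$ there is a $\gamma<1$ with the following property. If all $M_k$ equal $M\le2\log_2N-20$, then for the matrix $A_\gamma$ and every $b\ne0$, the quantity $\mathbb E\|x^{(r)}-x\|_2^2$ grows exponentially with $r$.*

*Proof.* By (3.2), the quantity $\mathbb EV(x'-x)=\mathbb E\sum_k\nu_kV(h_k)$ is a linear function of the numbers $\Gamma_u(x)$. By rotational symmetry, its coefficients are all equal to some $\lambda$. Thus $\mathbb EV(x^{(r)}-x)=\lambda^rV(x)$. It suffices to show that $\liminf_{\gamma\to1}\lambda>1$ for each of the finitely many $M$.

*Reduction to gaps.* To compute $\lambda$, replace every $\Gamma_u(x)$ in (3.2) by $1$, and put $d_k(u)=1+\sum_{l\le k}\nu_l\Gamma_u(h_l)$. Then
$$M\nu_k=\sum_uG_k(v_k,u)\,d_{k-1}(u),\qquad N\lambda=\mathbb E\sum_u\big(d_N(u)-1\big).$$
All terms are nonnegative, so setting $\nu_1=0$ gives a lower bound. For $k\ge2$, both $G_k$ and $h_k$ converge as $\gamma\to1$ to the corresponding objects of the simple random walk. We work in this limit.

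The homes cut the cycle into gaps. After $v_1$ there is one gap, of length $N$, and $d_1=1$. Suppose that $d_{k-1}$ has the constant value $d$ inside a gap of length $L$, and that $v_k$ cuts this gap into parts of lengths $i$ and $L-i$. The mean exit time from $v_k$ is $i(L-i)$, so $\nu_k=d\,i(L-i)/M$.

The function $h_k$ is linear on each part. So $\Gamma_u(h_k)=1/i^2$ inside the first part, where the value $d$ is therefore multiplied by $1+(L-i)/(iM)$. The second part is symmetric, and the interiors of the other gaps are unaffected.

Start with a gap of length $L$ and $d=1$. Record the value at each interior node just before that node becomes a home, and let $t_L$ be the expected sum of these values. Then $t_1=0$,
$$t_L=1+\frac2{L-1}\sum_{i=1}^{L-1}\Big(1+\frac{L-i}{iM}\Big)t_i\qquad(L\ge2),$$
and $\liminf N\lambda\ge t_N-(N-1)$. It therefore suffices to prove that $t_N>2N$.

*Solving the recursion.* Put $y_L=t_L/L$ and $z_L=\sum_{i\le L}y_i$. Subtracting the formula for $(L-1)t_L$ from that for $Lt_{L+1}$ gives
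$$y_{L+1}-y_L=\frac{1+2z_L/M}{L(L+1)},\qquad y_1=0.\tag{4.1}$$
Hence $y_L$ increases with $L$ and is nonincreasing in $M$. We may thus take the real value $M=2\log_2N-20$. Put
$$\beta=\frac2{M+2}=\frac1{\log_2N-9}.$$
By (4.1) and $z_i\le iy_i$,
$$Ly_L-z_L=\sum_{i<L}\frac{1+2z_i/M}{i+1}\le\ln L+\frac{2z_L}M.$$
Thus $2z_L/M\ge\beta(Ly_L-\ln L)$, and
$$y_{L+1}\ge\Big(1+\frac\beta{L+1}\Big)y_L+\frac{1-\beta\ln L}{L(L+1)}.$$

For large $N$ we have $\beta\ln(N+2)<1$. Since $1+\beta/i\ge(1+1/i)^\beta$,
$$\prod_{i=L+2}^N\Big(1+\frac\beta i\Big)\ge\Big(\frac{N+1}{L+2}\Big)^\beta\ge N^\beta\big(1-\beta\ln(L+2)\big).$$
Unrolling the recursion, and using $L(L+2)\le(L+1)^2$, we obtain
$$y_N\ge N^\beta\sum_{L<N}\frac{1-2\beta\ln(L+1)}{L(L+1)}\ge N^\beta\Big(1-\frac1N-4\beta\Big)\ge N^\beta(1-5\beta).$$
Here we used $\sum_{L\ge1}\frac{\ln(L+1)}{L(L+1)}=\sum_{L\ge1}\frac{\ln(1+1/L)}L<2$. Finally, $N^\beta=2\cdot2^{9\beta}\ge2(1+6\beta)$, so $y_N>2$ once $\beta<1/30$. $\square$

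### 4.3. The Method without Created Homes

In the plain method, $M$ independent walks are run from each node until they reach $0$.

**Proposition 7.** *For $A_\gamma$ and $b\ne0$, the plain sequential method converges in mean square if and only if*
$$M>\frac{\gamma(2-\gamma)}{2(1-\gamma)}.$$

*Proof.* The errors of one sweep are independent, with means zero and variances $\sigma_u^2/M$. Hence
$$\mathbb EV(x'-x)=\Big(\gamma-\frac{\gamma^2}2\Big)\sum_u\frac{\sigma_u^2}M.$$
The columns of $G$ sum to $1/(1-\gamma)$, so $\sum_u\sigma_u^2=V(x)/(1-\gamma)$. Each sweep therefore multiplies the mean of $V$ by exactly $\gamma(2-\gamma)/(2M(1-\gamma))$. $\square$

The condition number of $A_\gamma$ lies between $1/(1-\gamma)$ and $2/(1-\gamma)$. For example, when $1-\gamma=N^{-2}$, the plain method needs about $N^2/2$ walks per node. With created homes, an average of at most $129$ walks per node suffices for every $\gamma$.

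## 5. Implementation Issues

This section bounds the cost of the walks and shows that they need to be run only once. We use the allocation of Corollary 5(a) with $c=64$, and we assume $N\ge2$ and unit-cost exact arithmetic.

### 5.1. Length of the Walks

Let $g=\max_uG_{uu}$.

**Proposition 8.** *In expectation, a walk from $v_k$ visits at most $N/k$ distinct nodes before it stops, and it takes at most $gN/k$ steps. A sweep, including the residual, takes expected time $O(m+gN\log^2N)$.*

*Proof.* Condition on $v_k$ and on its walk, continued until it reaches $0$. List the other $N-1$ nodes in order of first visit, with the unvisited nodes last. The $k-1$ created homes form a uniformly random subset of this list. On average, $N/k-1$ nodes precede all of them. Counting $v_k$ gives the first bound.

For a fixed ordering, each node that is reached is visited at most $g$ times in expectation. This gives the second bound. A step takes constant time once alias tables have been built, which takes time $O(m)$. Finally, $\sum_kM_k/k=O(\log^2N)$. $\square$

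The parameter $g$ is often much smaller than the condition number. Suppose the unscaled matrix $\tilde A$ has a positive definite symmetric part $H$. For $y=\tilde A^{-1}e_u$ we have $y_u=y^{\rm T}Hy$ and $y_u^2\le(H^{-1})_{uu}\,y^{\rm T}Hy$. Hence
$$G_{uu}=\tilde A_{uu}\,y_u\le\tilde A_{uu}(H^{-1})_{uu}.$$
In particular, suppose the diagonal is bounded and $H$ dominates a constant multiple of the Dirichlet Laplacian of a grid. Then $g=O(1)$ in three dimensions and $g=O(\log N)$ in two.

For comparison, the solver of Jambulapati et al. [9] handles all Eulerian systems with polynomially bounded weights. It takes time $O(m\log^3N+N\log^6N)$, up to powers of $\log\log N$. At constant accuracy our bound is smaller when $g=O(\log^3N)$. In general, however, $g$ can be arbitrarily large.

### 5.2. Bookkeeping

The journey record of [14] stores a sweep as two matrices, indexed by the ordering. The matrix $Y$ is unit lower triangular, and for $l<k$ the number $-Y_{kl}$ is the fraction of walks from $v_k$ that end at $v_l$. The entry $Z_{kl}$ is the average number of visits of these walks to $v_l$ before they stop. Neither matrix depends on $b$, and $Yx'=Zb$.

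The matrix $Y$ has $O(N)$ nonzeros. By Proposition 8, $Z$ has $O(N\log^2N)$ nonzeros in expectation, whatever the value of $g$.

Store $r$ independent records. Let $Tb$ be the vector $x^{(r)}$ obtained by replaying them on $b$. The map $T$ is linear.

**Theorem 9.** *Let $A$ be a game matrix, let $0<p<1$, and let $r=\lceil\log_4(4N^2/p)\rceil$. With probability at least $1-p$,*
$$Q\big((I-TA)f\big)\le\tfrac14\,Q(f)\qquad\text{for all }f\text{ and all }\mu\ge0.$$
*The expected cost of applying $T$ is $O\big(r(m+N\log^2N)\big)$.*

*Proof.* Put $F=I-TA$. Theorem 1, applied with $b=Af$, gives $\mathbb E\,Q(Ff)\le4^{-r}V(f)$ for each fixed $f$.

Let $\mu$ be the indicator of a node. Choose a basis $\phi_1,\dots,\phi_N$ such that $V(\sum_ic_i\phi_i)=\sum_{i\le n}c_i^2$ for some $n\le N$. For $i>n$ we have $Q(F\phi_i)=0$ almost surely. The triangle and Cauchy–Schwarz inequalities then give
$$Q(Ff)\le V(f)\sum_{i\le n}Q(F\phi_i)\qquad\text{for all }f.$$
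By Markov's inequality, the last sum exceeds $1/4$ with probability at most $4N\cdot4^{-r}$. Take a union bound over the $N$ nodes. Since $V\le Q$ and $Q$ is linear in $\mu$, the inequality follows for all $\mu\ge0$. The cost is that of $r$ residuals and $r$ replays. $\square$

Thus Richardson iteration preconditioned by $T$ halves the error in each step, for every right-hand side, and uses no further walks.

## 6. Extensions

Off-diagonal entries of both signs can be handled by Gremban's doubling [6]. Let $A=I-P_++P_-$ with $P_\pm\ge0$, and suppose that $I-P_+-P_-$ is a game matrix. Then
$$I-\begin{pmatrix}P_+&P_-\\P_-&P_+\end{pmatrix}$$
is a game matrix of dimension $2N$, and it maps $(x,-x)$ to $(b,-b)$. Theorems 1 and 9 apply to this system without change.

The scope of the results is as follows.

- For every game matrix, sequential Monte Carlo with created homes and fresh random orderings needs only $O(N)$ walks per digit of accuracy. The number of steps in those walks depends on $g$, and we do not obtain nearly linear time for all matrices.
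- The theorems use the full record $(Y,Z)$ and numbers of walks fixed in advance. They do not cover the adaptive stopping rules of [14], its reuse of walk segments, or its LDL preconditioner, which discards the off-diagonal part of $Z$. Whether walk segments can be reused with the same guarantee is left open.
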